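# Up to How Many Clusters Does Subsequence Clustering Produce Sine Waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idé argued that a dominant frequency turns the $k$-means centers of sliding windows into sine waves with phases $2\pi/k$ apart. We prove this for the unrelaxed $k$-means optimum and find exactly where it stops being true. If the windows depart from a sinusoid of long wavelength by relative power $\varepsilon$, the effect holds for every time series up to $k\sim(2\pi^2/3\varepsilon)^{1/3}$ clusters, and the constant is optimal. For periodic series, we show that the optimal clusters are exactly those of the pure sinusoid, up to the optimal order $k\asymp\varepsilon^{-1/2}$.

## 1 Introduction

Subsequence time-series clustering (STSC) cuts a series of length $n$ into overlapping windows of length $w$ and groups them by $k$-means. The centers are meant to summarize typical shapes in the data. Keogh, Lin and Truppel [8] found that they often come out as sine waves instead.

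Idé [7] traced this *sinusoid effect* to translational symmetry. His Theorems 3 and 4 conclude that, when one frequency dominates, the centers are sinusoids of that frequency with equally spaced phases. The derivation is approximate. It relaxes the clustering problem, drops the other frequencies, and models the phases of the windows as uniform. It does not say how strong the dominance must be.

This paper removes these approximations and gives the sharp condition. The main result, Theorem 2, concerns every center of every optimal clustering and assumes no stochastic model. Theorem 3 shows that its constant cannot be improved.

Section 2 reviews earlier work and previews the results. Section 3 sets up notation. Section 4 studies $k$-means near a circle, and Section 5 brings in translational symmetry. Section 6 gives extremal examples, and Section 7 concludes.

## 2 The Sinusoid Effect and the Number of Clusters

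After [7], the effect was studied through frequency analysis [4] and moving averages [9]. The strongest rigorous result we know is due to Alexeev, Luo, Mixon and Zhang [1, Theorem 2]. They take one sinusoid of period $w$ plus an error term, and consider *spectral* clustering with $k=3$. They bound the distance between the plane of the centers and the plane of sinusoids by $(\mathsf{snr}-1)^{-1}$, where $\mathsf{snr}$ compares the amplitude with the total error. Their theorem does not treat the phases, and they ask for estimates when $k>3$. Two questions therefore remain.

**Question 1** *For which $k$ are all the true $k$-means centers close to sinusoids, with consecutive phases about $2\pi/k$ apart?*

**Question 2** *When is the reduction to a pure sinusoid exact?*

Let $\omega$ be the dominant wave number, and let $\varepsilon$ be the residual power defined in Eq. (2) below. For small $\varepsilon$ and $\omega$, we answer Question 1 with the condition

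$$k^3\Big(\varepsilon+\frac{\omega^2}{12}\Big)\le(1-\eta)\frac{2\pi^2}{3},\qquad \eta>0\text{ fixed}. \tag{$*$}$$

The term $\omega^2/12$ accounts for discrete time. Under $(*)$, each center is within $O(\sqrt\varepsilon)$ of a sinusoid, uniformly in $k$, and each phase gap is $(1+o(1))2\pi/k$. The phase of the series may drift, and broadband noise may carry far more power than the sinusoid.

For Question 2 we treat series of period $w$, which include the case $w=n$ of [7]. Whenever the phases can be divided into $k$ equal arcs, total residual power at most $1/(30k^2)$ suffices. Power $30/k^2$ does not.

Several of our tools are standard. Eigenvalue bounds for $k$-means appear in [12, 2], the pure circle is solved in [11], and expressing the error through cubes of gaps is classical in quantization [6]. Comparing $k$ with $k-1$ centers goes back to Pollard [10], and the capture of a center by outliers is well known [5]. The new step is to use translation to show that the phases are uniform at scale $1/k$ and that the residual cannot concentrate on one cluster.

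## 3 Preliminaries

### 3.1 Windows and the objective

As in [7], we use the periodic boundary condition. A series $\Gamma=(x_t)$ is indexed by $\mathbb Z_n$, and its windows are $s_p=(x_{p+l})_{0\le l<w}$. We write $\mathbb E$ and $\mathbb P$ for the average and the proportion over $p\in\mathbb Z_n$. Both are invariant under $p\mapsto p+d$. The inner product is $\langle a,b\rangle=w^{-1}\sum_l a_lb_l$.

A clustering is a partition of $\mathbb Z_n$ into $k\ge2$ nonempty sets $\mathcal C_j$. Let $\alpha_j=\mathbb P(\mathcal C_j)$, let $m_j$ be the mean of $s_p$ over $\mathcal C_j$, and let $j(p)$ be the label of $p$. A clustering is *optimal* if it minimizes

$$\mathcal E=\mathbb E\|s_p-m_{j(p)}\|^2=\mathbb E\|s_p\|^2-\sum_j\alpha_j\|m_j\|^2. \tag{1}$$

In an optimal clustering, each window is assigned to a nearest center. Moreover, $\mathcal E$ is at most the error of any assignment to any $k$ vectors.

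### 3.2 Measuring dominance

Fix an integer $1\le q<w/2$ and put $\omega=2\pi q/w$. For $z\in\mathbb C$, define the sinusoid $g_z(l)=\sqrt2\,\mathrm{Re}(ze^{i\omega l})$, which has norm $|z|$. Orthogonal projection onto the plane of these sinusoids gives

$$s_p=g_{z_p}+b_p,\qquad z_p=r_pe^{i\theta_p}=\frac{\sqrt2}{w}\sum_{l}x_{p+l}e^{-i\omega l}.$$

Likewise, write $m_j=g_{\mu_j}+\beta_j$ and $\phi_j=\arg\mu_j$, with $\arg0=0$. We scale $\Gamma$ so that $\mathbb Er_p=1$.

The residual density matrix is the operator $a\mapsto\mathbb E\langle b_p,a\rangle b_p$. Let $\Lambda$ be the sum of its $k$ largest eigenvalues, and set

$$v=\mathbb E(r_p-1)^2,\qquad \varepsilon=v+\Lambda,\qquad \varepsilon_*=v+\mathbb E\|b_p\|^2. \tag{2}$$

Thus $\varepsilon\le\varepsilon_*$, and $\varepsilon_*$ is the mean squared distance from a window to the nearest unit sinusoid $g_{e^{i\theta}}$.

By Fan's principle [3], $\sum_i\mathbb E|\langle b_p,a_i\rangle|^2\le\Lambda$ for any family of at most $k$ orthonormal real or complex vectors $a_i$. Now take at most $k$ real functions $f_i$ on $\mathbb Z_n$ whose Gram matrix $(\mathbb Ef_if_{i'})$ has operator norm at most $\kappa$. Then

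$$\sum_i\|\mathbb Ef_ib\|^2\le\kappa\Lambda,\qquad \sum_i\big(\mathbb Ef_i(r-1)\big)^2\le\kappa v. \tag{3}$$

Indeed, $\sum_i(\mathbb Ef_iy)^2\le\kappa\,\mathbb Ey^2$ for every real function $y$. Apply this to $r-1$, and to the coordinates of $b$ in an orthonormal basis of the span of the vectors $\mathbb Ef_ib$.

We write $\mathrm{dist}$ for angular distance, $\operatorname{sinc}y=(\sin y)/y$, and $\sigma_k=\operatorname{sinc}(\pi/k)$. We also use the elementary bound

$$\mathrm{dist}(\arg z,\arg z')\le2\pi|z-z'|\qquad\text{if }|z|\ge\tfrac12. \tag{4}$$

## 4 k-Means Near a Circle

### 4.1 Reduction to the plane

Let $e_p=|z_p-\mu_{j(p)}|^2$. By orthogonality,

$$\mathcal E=\mathbb Ee_p+\mathbb E\|b_p\|^2-\sum_j\alpha_j\|\beta_j\|^2. \tag{5}$$

The last sum is at most $\Lambda$, by Eq. (3) with $f_j=1_{\mathcal C_j}/\sqrt{\alpha_j}$.

For comparison, rotate a regular $k$-gon of radius $\sigma_k$ uniformly at random about the origin. Send each point to the vertex nearest in angle. A point of modulus $r$ then has expected squared error

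$$r^2-2\sigma_k^2r+\sigma_k^2. \tag{6}$$

Hence some rotation gives total error at most $1+v-\sigma_k^2+\mathbb E\|b_p\|^2$. Every optimal clustering therefore satisfies

$$\mathbb Ee_p\le1-\sigma_k^2+\varepsilon\le\frac{\pi^2}{3k^2}+\varepsilon. \tag{7}$$

### 4.2 An inequality for arcs

We next show that arcs remain the best clusters when weak additional frequencies are present. Let $f$ be a measurable function from the circle to $[0,1]$ with $\int f\,d\theta=2a<2\pi$. Define

$$Q_d(f)=\Big|\int fe^{id\theta}d\theta\Big|^2\quad(d=1,2,\dots),\qquad Q_\infty(f)=\Big(\int\min(f,1-f)\,d\theta\Big)^2.$$

Take nonnegative weights $t_d$, $2\le d\le\infty$, with sum $t<1/(12k^2)$. Put

$$T(f)=\frac1{4a}\Big(Q_1(f)+\sum_dt_dQ_d(f)\Big),$$

with $T=0$ if $a=0$. For the indicator of an arc, $T$ equals

$$\Psi(a)=\psi_1(a)+\sum_{d<\infty}t_d\psi_d(a),\qquad\psi_d(a)=\frac{\sin^2da}{d^2a}.$$

Let $\ell_k$ be the tangent line to $\Psi$ at $\pi/k$. We will prove $T(f)\le\ell_k(a)$.

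Differentiation gives

$$\psi_d'(a)=2\int_0^1y\cos(2day)\,dy,\qquad\psi_d''(a)=\frac2a\big(\cos2da-\psi_d'(a)\big).$$

So $|\psi_d'|\le1$ and $|\psi_d''|\le4/a$. For $a\le\pi/2$, concavity of the sine gives

$$\psi_1''(a)=-4\int_0^1y^2\sin(2ay)\,dy\le-\frac{8a}\pi\int_0^1y^2\sin\pi y\,dy=-\frac{8(\pi^2-4)}{\pi^4}a\le-0.48a.$$

Put $a_1=\pi/(3k)$. Then $a_1\ge\sin a_1\ge1/k$, so $12t<\sin^2a_1$ and

$$\Psi''(a)\le-0.48a+a_1/3<0\qquad(a_1\le a\le\pi/2). \tag{8}$$

*The range $a_1\le a\le\pi/2$.* Rotate $f$ so that $\int fe^{i\theta}d\theta\ge0$. On $[-\pi,\pi]$, set

$$D=f-1_{[-a,a]},\qquad W=\int|D|\,\big||\theta|-a\big|\,d\theta.$$

We have $|D|\le1$, and the set where $||\theta|-a|\le y$ has measure at most $4y$. Hence $\|D\|_1^2\le8W$.

Concavity of the sine on $[0,\pi]$ gives $|\cos\theta-\cos a|\ge\frac12\sin a\,||\theta|-a|$. Since $\int D=0$,

$$2\sin a-\sqrt{Q_1(f)}=\int|D|\,|\cos\theta-\cos a|\,d\theta\ge\tfrac12W\sin a.$$

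Thus $Q_1(f)\le4\sin^2a-W\sin^2a$. For finite $d$,

$$Q_d(f)-Q_d(1_{[-a,a]})\le\frac4d\Big|\int D(\cos d\theta-\cos da)\,d\theta\Big|+\|D\|_1^2\le12W.$$

Also $Q_\infty(f)\le\|D\|_1^2\le8W$. Therefore

$$T(f)\le\Psi(a)-\frac{W(\sin^2a-12t)}{4a}\le\ell_k(a).$$

By Eq. (8), equality requires $a=\pi/k$ and $W=0$.

*The range $a<a_1$.* Each $Q_d$ is at most $4a^2$, so $T(f)\le(1+t)a$. By Eq. (8),

$$\ell_k(a_1)-\Psi(a_1)\ge\int_{a_1}^{3a_1}(y-a_1)(0.48y-a_1/3)\,dy>1.5a_1^3.$$

Since $\Psi(a_1)\ge a_1-a_1^3/3$ and $t<a_1^2/12$, we get $\ell_k(a_1)>(1+t)a_1$. The slope of $\ell_k$ is at most $1+t$, so $\ell_k(a)>(1+t)a$ throughout this range.

*The range $a>\pi/2$.* The function $a\Psi(a)$ is symmetric about $\pi/2$, so $\ell_2(a)=c(\pi-a)$ for some $c>0$. Also $Q_d(1-f)=Q_d(f)$. The preceding cases, applied to $1-f$ with $k=2$, give

$$T(f)=\frac{\pi-a}aT(1-f)<\frac{\pi-a}a\,\ell_2(\pi-a)=\ell_2(a)\le\ell_k(a).$$

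The last step uses concavity of $\Psi$ on $[\pi/k,\pi/2]$. We have proved:

**Lemma 1** *If $t<1/(12k^2)$, then $T(f)\le\ell_k(a)$. Equality holds exactly when $f$ is a.e. the indicator of an arc of length $2\pi/k$.*

The case $t=0$ recovers the solution for the circle [11]. At most $k$ points with Voronoi cells $A_j$ approximate the uniform law on the unit circle with error at least $1-\pi^{-1}\sum_jT(1_{A_j})$. (A single cell gives error at least $1$.) By Lemma 1, the error is at least $1-\sigma_k^2$, with equality only for a regular $k$-gon of radius $\sigma_k$ centered at the origin.

## 5 Consequences of Translational Symmetry

### 5.1 The periodic case

Suppose that $w\mid n$ and that $\Gamma$ has period $w$ and mean zero. Write $x_p=\sum_{\nu\bmod w}c_\nu\chi_\nu(p)$, where $\chi_\nu(p)=e^{2\pi i\nu p/w}$. Then

$$v=0,\qquad|c_q|^2+|c_{-q}|^2=1,\qquad\varepsilon_*=\sum_{\nu\ne\pm q}|c_\nu|^2.$$

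By Eq. (1), an optimal clustering maximizes the sum, over its clusters $A$, of

$$S(A)=\sum_\nu|c_\nu|^2\,|\mathbb E1_A\chi_\nu|^2/\mathbb P(A).$$

The angle $\omega p$ takes $N=w/\gcd(q,w)$ equally spaced values, which split $\mathbb Z_n$ into *phase classes*. On the arc of length $2\pi/N$ centered at each value, let $f_A$ equal the fraction of that class lying in $A$. Then $\int f_A=2\pi\mathbb P(A)$.

If $\nu\equiv dq\pmod w$ with $1\le|d|\le N/2$, then

$$\int f_Ae^{id\theta}d\theta=2\pi\operatorname{sinc}(\pi d/N)\,\mathbb E1_A\chi_\nu,\qquad\frac2\pi\le\operatorname{sinc}(\pi d/N)\le1.$$

If $\nu$ is not a multiple of $q$ modulo $w$, then $\chi_\nu$ sums to zero on each class. In that case $4\pi^2|\mathbb E1_A\chi_\nu|^2\le Q_\infty(f_A)$. Consequently,

$$S(A)\le\frac{T(f_A)}{\pi\operatorname{sinc}^2(\pi/N)},$$

for weights that do not depend on $A$ and have sum $t\le\pi^2\varepsilon_*/4$. Equality holds whenever $A$ is a union of classes.

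If $\varepsilon_*\le1/(30k^2)$, then $t<1/(12k^2)$, and Lemma 1 gives $\sum_jT(f_{\mathcal C_j})\le k\Psi(\pi/k)$. When $k\mid N$, the partitions into equal arcs attain this bound, and no others do. These arcs are translates of one another in $\mathbb Z_n$. This answers Question 2.

**Theorem 1** *Let $\Gamma$ have period $w$ and mean zero. Suppose that $k\mid N$ and $\varepsilon_*\le1/(30k^2)$. Then the optimal clusterings are exactly the partitions into $k$ runs of $N/k$ consecutive phase classes. Their centers are cyclic shifts of one vector, with phases exactly $2\pi/k$ apart, and contain only harmonics of $\omega$. If the residual has no power at those harmonics, the centers are pure sinusoids.*

### 5.2 The distribution of phases for general $w$

We now drop periodicity. We first show that the phase still advances by about $\omega$ per step.

Write $x_t=\sum_\xi c_\xi e^{i\xi t}$, where $\xi$ runs over the $n$ Fourier frequencies of $\Gamma$. Let $\omega_j=2\pi j/w$ and $\Phi(y)=\sin^2(wy/2)/(w^2\sin^2(y/2))$. By Parseval's identity, the mean power of the windows at $\omega_j$ is

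$$P_j=\sum_\xi|c_\xi|^2\Phi(\xi-\omega_j).$$

By Fan's principle, any $k$ of the $P_j$ with $j\not\equiv\pm q$ sum to at most $\Lambda$. Parseval's identity also gives

$$\mathbb E|z_{p+d}-e^{i\omega d}z_p|^2=2\sum_\xi|c_\xi|^2\Phi(\xi-\omega)\,|e^{i(\xi-\omega)d}-1|^2.$$

For each $\xi$, choose $j\not\equiv\pm q$ with $\mathrm{dist}(\xi,\omega_j)\le3\pi/w$. One of the three nearest grid points qualifies. Then $\sin^2(w\xi/2)\le(9\pi^2/4)\Phi(\xi-\omega_j)$.

Let $|d|\le w$, $\tau=|d|/w+1/k$ and $y=\mathrm{dist}(\xi,\omega)$. Write $|j-q|$ for cyclic distance, so that $wy/2\pi\ge|j-q|-3/2$. With an absolute constant $C$,

$$\Phi(\xi-\omega)|e^{i(\xi-\omega)d}-1|^2\le4\sin^2\frac{w\xi}2\,\min\Big(\frac{d^2}{w^2},\frac{\pi^2}{w^2y^2}\Big)\le C\,\Phi(\xi-\omega_j)\min(\tau^2,|j-q|^{-2}).$$

Group the indices $j\not\equiv\pm q$ into blocks $ak<|j-q|\le(a+1)k$, $a\ge0$. Each block has power at most $2\Lambda$, and $\sum_{a\ge1}(ak)^{-2}\le2\tau^2$. Hence

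$$\mathbb E|z_{p+d}-e^{i\omega d}z_p|^2=O\big(\Lambda\,(|d|/w+1/k)^2\big)\qquad(|d|\le w). \tag{9}$$

Next assume $k\omega\le1$ and put $d_0=\lceil1/(k\omega)\rceil$. Then $1/k\le\omega d_0\le2/k$ and $d_0\le w/k$. By Eqs. (4) and (9), together with $\mathbb P(r_p<1/2)\le4v$,

$$\max_{0\le d\le d_0}\mathbb E\,\mathrm{dist}(\theta_{p+d},\theta_p+\omega d)=:\zeta=O(\sqrt\Lambda/k+v).$$

Translation invariance therefore gives, for every Lipschitz function $H$ on the circle,

$$|\mathbb EH(\theta_p+\omega d)-\mathbb EH(\theta_p)|\le\zeta\|H'\|_\infty\qquad(0\le d\le d_0). \tag{10}$$

Let $F$ be Lipschitz with mean zero, and let $\bar F(\theta)$ be its average over $[\theta-\omega/2,\theta+\omega/2]$. If $H$ is a periodic primitive of $F(\cdot-\omega/2)$, then

$$\frac1{d_0}\sum_{d=0}^{d_0-1}\bar F(\theta+\omega d)=\frac{H(\theta+\omega d_0)-H(\theta)}{\omega d_0}.$$

Applying Eq. (10) to both sides yields $|\mathbb E\bar F(\theta_p)|\le\zeta(\|F'\|_\infty+k\|F\|_\infty)$. Subtracting the mean from a general $F$, we obtain the uniformity that [7] assumes.

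**Lemma 2** *If $k\omega\le1$, then every Lipschitz function $F$ on the circle satisfies*

$$\mathbb E\bar F(\theta_p)=\int F\,\frac{d\theta}{2\pi}+O\Big((\sqrt\Lambda+kv)\big(\|F\|_\infty+\|F'\|_\infty/k\big)\Big),$$

*with an absolute implied constant.*

### 5.3 The sizes of the clusters

For the rest of Section 5, fix $\eta\in(0,1)$. Take any sequence of instances satisfying $(*)$ with $\varepsilon\to0$ and $\omega\to0$, and an optimal clustering of each. Order the centers cyclically by phase. All estimates below are uniform in $j$.

Condition $(*)$ implies $k\omega\to0$ and $\sqrt\Lambda+kv=o(1/k)$. Sandwich the indicator of an arc between functions with ramps of width $\delta/k$, leaving an extra margin $\omega$. Applying Lemma 2 and then letting $\delta\to0$ gives

$$\mathbb P(\theta_p\in J)=|J|/2\pi+o(1/k)\quad\text{uniformly over arcs }J. \tag{11}$$

After passing to a subsequence, either $k$ is constant or $k\to\infty$.

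*Constant $k$.* By Eq. (11) and $v\to0$, the law of $z_p$ converges to the uniform law on the unit circle. Pass to a subsequence along which each $\mu_j$ converges in $\mathbb C\cup\{\infty\}$. Apply Eq. (7) to the error truncated at a level $M$, take the limit, and let $M\to\infty$. This shows that the finite limit points approximate the circle with error at most $1-\sigma_k^2$. By Section 4.2, they form a regular $k$-gon of radius $\sigma_k$.

Equation (7) now also gives $\mathbb E(e_p-\min_j|z_p-\mu_j|^2)\to0$. So, up to proportion $o(1)$, the cluster $\mathcal C_j$ consists of the $p$ with $\mathrm{dist}(\theta_p,\phi_j)\le\pi/k$. In particular, $\alpha_j\to1/k$ and $\|\beta_j\|^2\le\Lambda/\alpha_j=O(\varepsilon)$. This completes the case of constant $k$.

*Growing $k$.* From now on $k\to\infty$, and implied constants may depend on $\eta$. Note that $\varepsilon=O(k^{-3})$. Put $h=2\pi/k$ and write $\phi_{j+1}-\phi_j=u_jh$, so that $\sum_ju_j=k$. Define

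$$F(\theta)=\min\big(h^2,\ \min_j\mathrm{dist}(\theta,\phi_j)^2\big).$$

Integrating over each gap gives

$$\int F\frac{d\theta}{2\pi}=\frac{\pi^2}{3k^2}+\frac{\pi^2}{3k^3}\sum_jG(u_j),\qquad G(u)=\begin{cases}(u-1)^2(u+2),&u\le2,\\9u-14,&u\ge2.\end{cases} \tag{12}$$

The distance from $z_p$ to the ray at angle $\phi_{j(p)}$ is at least $r_p\sin\sqrt{F(\theta_p)}$. Since $r^2\ge1-2|r-1|$ and $\sin^2y\ge y^2-y^4/3$,

$$\min(e_p,h^2)\ge F(\theta_p)-2h^2|r_p-1|-h^4. \tag{13}$$

The last two terms have mean $o(k^{-3})$. On the real line, $F(\theta)-\theta^2$ is a minimum of concave functions, so $\bar F\le F+\omega^2/12$. Lemma 2, with $\|F\|_\infty\le h^2$ and $\|F'\|_\infty\le2h$, now yields

$$\mathbb E\min(e_p,h^2)\ge\frac{\pi^2}{3k^2}+\frac{\pi^2}{3k^3}\sum_jG(u_j)-\frac{\omega^2}{12}-o(k^{-3}). \tag{14}$$

This bound used only $k\to\infty$, $\varepsilon=O(k^{-3})$ and $k\omega\le1$. Comparing it with Eq. (7) and using $(*)$, we find that eventually

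$$\sum_jG(u_j)+\frac{3k^3}{\pi^2}\,\mathbb E(e_p-h^2)_+\le2-\eta.$$

Since $G(u)\ge2-3u$, and $G(u)\ge4$ for $u\ge2$, it follows that

$$\frac\eta3\le u_j\le2,\qquad\sum_j(u_j-1)^2\le1,\qquad\mathbb E(e_p-h^2)_+=O(k^{-3}). \tag{15}$$

To bound a cluster from below, let $K_j=\{p\in\mathcal C_j:e_p<h^2\}$ and delete $\phi_j$ from the definition of $F$. Equation (13) remains true outside $K_j$. On $K_j$ it holds after subtracting $h^2$ from the right side. Equation (12) holds with one gap equal to zero, and $G(0)=2$. The same comparison with Eq. (7) gives $h^2\mathbb P(K_j)\ge\eta\pi^2/(3k^3)$, that is,

$$\mathbb P(K_j)\ge\frac{\eta}{12k}.$$

Some $p\in K_j$ therefore has $(r_p-1)^2=O(kv)=O(k^{-2})$. Hence $|\mu_j|=1+O(1/k)$, and Eq. (4) gives

$$\mathrm{dist}(\theta_p,\phi_{j(p)})\le2\pi\sqrt{e_p}\qquad\text{for all }p. \tag{16}$$

By Eqs. (11) and (16), the points of $\mathcal C_j$ with $e_p\le2h^2$ have proportion $O(1/k)$. By Eq. (15), so do the remaining points of $\mathcal C_j$. Using Eq. (15) once more,

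$$\alpha_j\asymp1/k,\qquad\mathbb E\,e_p1_{\mathcal C_j}=O(k^{-3}). \tag{17}$$

### 5.4 The shape of each center

So far we know only that $\|\beta_j\|^2\le\Lambda/\alpha_j=O(k\varepsilon)$. This would allow one center to leave the circle by as much as the distance between centers. We remove the factor $k$ by translating its cluster.

Fix $j$, let $L=\lfloor k/4\rfloor$, and take $d=ad_0$ with $1\le a\le L$. Then $a/k\le\omega d\le1/2$ and $d\le w/4$. If both $p$ and $p+d$ lie in $\mathcal C_j$, then

$$|\mu_j|\,|1-e^{i\omega d}|\le\sqrt{e_{p+d}}+|z_{p+d}-e^{i\omega d}z_p|+\sqrt{e_p}.$$

Square this and sum over such $p$. Equations (9) and (17) give

$$\mathbb P\big(\mathcal C_j\cap(\mathcal C_j-d)\big)=O\big(1/(ka^2)\big).$$

Thus the functions $f_a=1_{\mathcal C_j+ad_0}/\alpha_j$, $1\le a\le L$, have Gram entries $O(k/(1+|a-a'|^2))$. Their Gram matrix has norm $O(k)$.

By Eq. (3), there is a shift $d_+\in(0,w/4]$ such that the averages of $b_p$ and of $r_p-1$ over $\mathcal C_j+d_+$ both have size $O(\sqrt\varepsilon)$. The same argument with negative shifts gives such a $d_-\in[-w/4,0)$. Let $\mu^\pm$ be the average of $z_p$ over $\mathcal C_j+d_\pm$.

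For each integer $t$, let $y_t$ be the average of $x_{p+t}$ over $p\in\mathcal C_j$. The center $m_j$ is the restriction of $y$ to $[0,w)$. By the choice of $d_\pm$, the restriction of $y$ to $[d_\pm,d_\pm+w)$ is within $O(\sqrt\varepsilon)$ of the sinusoid

$$t\mapsto\sqrt2\,\mathrm{Re}\big(\mu^\pm e^{i\omega(t-d_\pm)}\big).$$

These two intervals cover $[0,w)$ and overlap in an interval $I$ of length at least $w/2$. For every $z\in\mathbb C$,

$$\frac1w\sum_{t\in I}2\big(\mathrm{Re}\,ze^{i\omega t}\big)^2\ge|z|^2\Big(\frac12-\frac1{w\sin\omega}\Big)\ge\frac{|z|^2}4.$$

So the two coefficients $\mu^\pm e^{-i\omega d_\pm}$ differ by $O(\sqrt\varepsilon)$. One sinusoid therefore approximates $y$ on all of $[0,w)$, and

$$\|\beta_j\|=O(\sqrt\varepsilon),\qquad|\mu_j|=|\mu^+|+O(\sqrt\varepsilon). \tag{18}$$

Over $\mathcal C_j+d_+$, the average of $r_p^2$ is $1+O(\sqrt\varepsilon+kv)$. The variance of $z_p$ there is at most its mean squared distance from $e^{i\omega d_+}\mu_j$, which is $O(k^{-2})$ by Eqs. (9) and (17). Subtracting gives $|\mu^+|^2=1+O(k^{-3/2})$. Hence

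$$m_j=g_{e^{i\phi_j}}+\Delta_j,\qquad\|\Delta_j\|=O(k^{-3/2}). \tag{19}$$

### 5.5 The relative phases

Let $J_j=[\phi_j-u_{j-1}h/2,\ \phi_j+u_jh/2)$ and $V_j=\{p:\theta_p\in J_j\}$. We first show that

$$\mathbb P(\mathcal C_j\triangle V_j)=o(1/k). \tag{20}$$

Fix a large $R$ and a small $\delta>0$. By Eqs. (15) and (16), the $p$ with $\mathrm{dist}(\theta_p,\phi_{j(p)})>Rh$ have total proportion $O(1/(kR^2))$. Discard them. Every remaining point of $\mathcal C_j\triangle V_j$ lies in some $\mathcal C_a\cap V_l$ with $a\ne l$ and $j\in\{a,l\}$. By Eq. (15), only $O(R)$ pairs $(a,l)$ occur.

Fix such a pair and put $X_p=g_{e^{i\theta_p}}$. Then

$$\langle s_p-g_{e^{i\phi_a}},\Delta_a\rangle=\langle X_p-g_{e^{i\phi_a}},\Delta_a\rangle+(r_p-1)\langle X_p,\Delta_a\rangle+\langle b_p,\Delta_a\rangle.$$

The first term is $O(Rk^{-5/2})$. The other two have mean square at most $\varepsilon\|\Delta_a\|^2=O(k^{-6})$. They are therefore at most $k^{-9/4}$ in absolute value outside a proportion $O(k^{-3/2})$. The same holds with $l$ in place of $a$. Thus, outside a proportion $o(1/k)$, we have $r_p\ge1/2$ and

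$$\|s_p-m_a\|^2-\|s_p-m_l\|^2=2r_p\big[\cos(\theta_p-\phi_l)-\cos(\theta_p-\phi_a)\big]+o(k^{-2}).$$

Suppose that $\theta_p$ is at least $\delta h$ from both ends of $J_l$. Then $\mathrm{dist}(\theta_p,\phi_a)^2-\mathrm{dist}(\theta_p,\phi_l)^2\ge2\delta\eta h^2/3$, so the right side is positive for large $k$. This contradicts $p\in\mathcal C_a$. Counting the phases near the ends of $J_l$ with Eq. (11), we obtain

$$\limsup\ k\max_j\mathbb P(\mathcal C_j\triangle V_j)=O(R^{-2}+R\delta).$$

Letting $\delta\to0$ and then $R\to\infty$ proves Eq. (20).

Now let $Y_p=r_p\sin(\theta_p-\phi_j)$. Since $\mu_j$ is the mean of $z_p$ over $\mathcal C_j$, we have $\mathbb EY1_{\mathcal C_j}=0$. Also $Y_p^2\le e_p$ on $\mathcal C_j$, and $|Y_p|\le hr_p$ on $V_j$. So $\mathbb EY^21_{\mathcal C_j\cup V_j}=O(k^{-3})$. By Eq. (20) and the Cauchy–Schwarz inequality, $\mathbb EY1_{V_j}=o(k^{-2})$.

Replacing $r_p$ by $1$ changes this last average by at most $h\sqrt v=o(k^{-2})$. The function $\sin(\theta-\phi_j)1_{J_j}(\theta)$ has total variation $O(1/k)$. Equation (11) and integration by parts therefore give

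$$o(k^{-2})=\int_{J_j}\sin(\theta-\phi_j)\frac{d\theta}{2\pi}=\frac{h^2}{16\pi}(u_j^2-u_{j-1}^2)+O(h^4).$$

Since $u_j\ge\eta/3$, it follows that $\max_j|u_j-u_{j-1}|\to0$. By Eq. (15), any $M$ consecutive indices include one with $|u_j-1|\le M^{-1/2}$. As $M$ is arbitrary,

$$\max_j|u_j-1|\to0. \tag{21}$$

Equations (18)–(21) and the case of constant $k$ give our main theorem. Its constants are uniform because otherwise there would be a sequence of counterexamples with $\varepsilon,\omega\to0$, and we have proved the conclusions along a subsequence of every such sequence.

**Theorem 2** *For all $\eta,\delta\in(0,1)$ there are $C=C(\eta)$ and $\varepsilon_0=\varepsilon_0(\eta,\delta)>0$ with the following property. Let $\Gamma$ be any time series, and let $w$, $q$ and $k\ge2$ satisfy $\varepsilon,\omega\le\varepsilon_0$ and*

$$k^3\Big(\varepsilon+\frac{\omega^2}{12}\Big)\le(1-\eta)\frac{2\pi^2}3.$$

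*Then every optimal clustering, ordered cyclically by phase, satisfies the following for every $j$.*

1. *The center $m_j$ is within $C\sqrt\varepsilon$ of the sinusoid $\sqrt2\,|\mu_j|\cos(\omega l+\phi_j)$, and $\big||\mu_j|-\operatorname{sinc}(\pi/k)\big|\le\delta/k$.*
2. *The phases satisfy $|\phi_{j+1}-\phi_j-2\pi/k|\le\delta/k$.*
3. *The cluster $\mathcal C_j$ differs from $\{p:\mathrm{dist}(\theta_p,\phi_j)\le\pi/k\}$ in at most $\delta n/k$ indices.*

## 6 Examples

### 6.1 A sinusoid in strong noise

Let $x_t=\sqrt2\cos\omega t+\xi_t$ with $w\mid n$. Let $\lambda<1/2$ be the largest eigenvalue of the density matrix of the windows of $\xi$. Before rescaling, $\mathbb E|z_p-e^{i\omega p}|^2\le2\lambda$ and $\Lambda\le k\lambda$. Hence

$$\varepsilon\le\frac{(k+2)\lambda}{(1-\sqrt{2\lambda})^2}.$$

For i.i.d. centered noise of variance $s^2$, we have $\lambda\to s^2/w$ almost surely as $n\to\infty$. So, for fixed $k$ and small $\omega$, Theorem 2 allows any $s^2=o(w)$. The bound of [1] requires $s$ to be smaller than the amplitude.

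### 6.2 A second frequency

Let $x_t=\sqrt2\cos\omega t+\sqrt{2\varepsilon}\cos2\omega t$, with $\varepsilon,\omega\to0$ subject to $(*)$. The residual $b_p$ lies on a circle of radius $\sqrt\varepsilon$, at angle $2\theta_p$. Part 3 of Theorem 2 and Eq. (11) give $\|\beta_j\|=(\operatorname{sinc}(2\pi/k)+o(1))\sqrt\varepsilon$. The rate $\sqrt\varepsilon$ is therefore optimal for every $k\ge3$.

Next let $w=n$ be a multiple of $2k$, let $q=1$, and take $x_t=\sqrt2\cos\omega t+\sqrt{\varepsilon_*}(-1)^t$. Equal arcs have even length, so their error is at least $\varepsilon_*$. Alternatively, give $\lfloor k/2\rfloor$ centers to each parity of $p$. By Eq. (6), this can be done with error at most

$$1-\sigma_{\lfloor k/2\rfloor}^2\le3\pi^2/k^2<30/k^2.$$

So equal arcs are not optimal when $\varepsilon_*=30/k^2$.

### 6.3 A rare level shift

Let $k\to\infty$ and $k^3\omega^2\to0$, and fix $\kappa>2\pi^2/3$. For $n$ a multiple of $wk^5$, put

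$$x_t=\sqrt2\cos\omega t+B\,1_{\{0\le t<n/k^5\}},\qquad B=\sqrt\kappa\,k.$$

At most $2w$ windows cross a jump, and their norms are $O(k)$. Every other window has $z_p=e^{i\omega p}$ and $b_p\in\{0,B\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. Take $n\ge w^2k^{20}$. The crossing windows and the rescaling to $\mathbb Er_p=1$ are then negligible in all the estimates below. We have

$$\varepsilon=\frac{\kappa+o(1)}{k^3},\qquad\mathbb E\|b_p\|^2=\frac{\kappa+o(1)}{k^3},\qquad\mathbb E\|b_p\|=O(k^{-4}).$$

Use one center at $B\mathbf 1$, and a randomly rotated $(k-1)$-gon for the unshifted windows. By Eq. (6), an optimal clustering has

$$\mathcal E\le\frac{\pi^2}{3(k-1)^2}+o(k^{-3})=\frac{\pi^2}{3k^2}+\frac{2\pi^2}{3k^3}+o(k^{-3}).$$

Equation (14) does not require $(*)$, and it gives $\mathbb Ee_p\ge\pi^2/(3k^2)-o(k^{-3})$. So Eq. (5) forces

$$\sum_j\alpha_j\|\beta_j\|^2\ge\frac{\kappa-2\pi^2/3-o(1)}{k^3}.$$

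Clusters with $\alpha_j<n^{-1/2}$ contribute $o(k^{-3})$ to this sum. On the other hand, $\sum_j\alpha_j\|\beta_j\|\le\mathbb E\|b_p\|=O(k^{-4})$. Hence some cluster with $\alpha_j\ge n^{-1/2}$ has $\|\beta_j\|\ge ck$, where $c=c(\kappa)>0$. The crossing windows form a fraction at most $2k^{-10}$ of that cluster, so its center is within $1+o(1)$ of a constant vector. This gives the converse of Theorem 2.

**Theorem 3** *Let $k\to\infty$ and $k^3\omega^2\to0$. For every $\kappa>2\pi^2/3$ there are time series with $k^3\varepsilon\to\kappa$ for which every optimal clustering has a center at distance at least $c(\kappa)k$ from all sinusoids of wave number $\omega$. Thus the constant $2\pi^2/3$ in Theorem 2 is optimal.*

## 7 Concluding Remarks

For long wavelengths, a dominant frequency guarantees the sinusoid effect up to $(2\pi^2/3\varepsilon)^{1/3}$ clusters and no further. Below that number, every center is nearly sinusoidal and every phase gap is nearly $2\pi/k$. Above it, a rare feature of the data can win a center of its own. For periodic data with $k\mid N$, the optimal clusters are exactly those of a pure sinusoid up to order $\varepsilon_*^{-1/2}$, and this order is also optimal.

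Our results concern global optima under the periodic boundary condition, and do not describe the local optima that Lloyd's algorithm may reach. We have not made $\varepsilon_0$ explicit, determined the best constant in Theorem 1, or decided whether the term $\omega^2/12$ in $(*)$ can be weakened.

## References

1. B. Alexeev, W. Luo, D. G. Mixon, and Y. X. Zhang. On the clustering behavior of sliding windows. arXiv:2503.14393, 2025.
2. C. Ding and X. He. K-means clustering via principal component analysis. In *Proc. ICML*, pages 225–232, 2004.
3. K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA*, 35:652–655, 1949.
4. R. Fujimaki, S. Hirose, and T. Nakata. Theoretical analysis of subsequence time-series clustering from a frequency-analysis viewpoint. In *Proc. SIAM Intl. Conf. on Data Mining*, 2008.
5. L. A. García-Escudero and A. Gordaliza. Robustness properties of k means and trimmed k means. *J. Amer. Statist. Assoc.*, 94:956–969, 1999.
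6. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
7. T. Idé. Why does subsequence time-series clustering produce sine waves? In *Proc. PKDD*, 2006.
8. E. Keogh, J. Lin, and W. Truppel. Clustering of time series subsequences is meaningless: Implications for previous and future research. In *Proc. IEEE ICDM*, pages 115–122, 2003.
9. M. Ohsaki, M. Nakase, and S. Katagiri. Analysis of subsequence time-series clustering based on moving average. In *Proc. IEEE ICDM*, 2009.
10. D. Pollard. Strong consistency of k-means clustering. *Ann. Statist.*, 9:135–140, 1981.
11. J. Rosenblatt and M. K. Roychowdhury. Uniform distributions on curves and quantization. arXiv:1809.08364, 2018.
12. H. Zha, C. Ding, M. Gu, X. He, and H. Simon. Spectral relaxation for k-means clustering. In *Advances in Neural Information Processing Systems 14*, pages 1057–1064, 2001.
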